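\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}

\title{Langevin Monte Carlo: variance reduction as a random delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin Monte Carlo (LMC) can sample from a strongly log-concave density with about one partial derivative per iteration. Ding and Li proved that this lowers the known bounds on the total cost, provided that the variance is reduced by SVRG or by RCAD, a coordinate form of SAGA. We give one short proof of their four bounds, overdamped and underdamped, with smaller constants and for larger stepsizes. It has two parts:
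\begin{itemize}
\item Measured against the stationary diffusion, a table of old partial derivatives has exactly the mean square error of a full gradient with an independent random delay. SVRG and RCAD differ only in the law of this delay;
\item Both integrators are contractions, by the Lipschitz bound for a gradient step. The error therefore obeys one scalar recursion with delay, which is solved by induction.
\end{itemize}
The proof needs no auxiliary gradient table, no Lyapunov term for the memory, and no splitting into epochs.
\end{abstract}

\section{Introduction}
Drawing samples from a density known only up to a constant is a basic task in Bayesian inference and inverse problems. We consider $p\propto e^{-f}$ on $\RR^d$, with $f$ smooth and strongly convex. Overdamped and underdamped Langevin Monte Carlo (O-LMC and U-LMC) discretize diffusions whose position variable has equilibrium $p$, and their errors in Wasserstein distance are well studied~\citep{DM19,DK19,CCBJ18}. Each of their steps uses all $d$ partial derivatives of $f$.

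\citet{DL21}, extending \citet{DL20}, studied what happens when a step uses one random partial derivative, as in random coordinate descent (RCD). For plain RCD their bounds show no saving. Their main result is that a saving appears once old derivatives are stored and used as control variates, following either SVRG~\citep{JZ13} or SAGA~\citep{DBL14}. They call the second method RCAD. The costs are listed in Table~\ref{table:cost}.

\subsection{Contribution}
We give a simpler proof of this result, stated below as Theorem~\ref{thm:main}. The existing proof derives separate iteration formulas for the two dynamics, and then treats the four algorithms in turn. For SVRG it iterates inside an epoch, then across epochs, then inside the last epoch. For RCAD it runs a second gradient table along the diffusion, estimates the error of that table, and combines two recursions in a weighted Lyapunov function; the details are in \citet{DL20}. We make two changes.

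The first concerns the memory. The stationary diffusion does not depend on the random coordinates, and an iterate does not depend on the coordinates drawn after it. These two facts give an identity, Lemma~\ref{lem:delay}, which replaces the stored table by a delayed full gradient. The table then disappears from the analysis, and one induction covers all four algorithms.

The second concerns the iteration formula. In the underdamped case, \citet[Appendix D]{DL21} split the error into four terms and control them by three lemmas, one of which perturbs a block matrix and computes its eigenvalues. We apply the same deterministic map to the iterate and to the diffusion. This map is built from gradient steps, so it contracts, and the discretization error involves the diffusion alone. The same argument serves in the overdamped case.

The bounds for plain RCD follow in a few more lines (Theorem~\ref{thm:rcd}).

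\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Algorithm&Cost&Proved in\\\hline
RCD-O/U-LMC&$\widetilde O(d^2/\epsilon^2)$&Theorem~\ref{thm:rcd}\\\hline
SVRG/RCAD-O-LMC&$\widetilde O(d^{3/2}/\epsilon)$&Theorem~\ref{thm:main}\\\hline
SVRG/RCAD-U-LMC&$\widetilde O(\max\{d^{4/3}/\epsilon^{2/3},d^{1/2}/\epsilon\})$&Theorem~\ref{thm:main}\\\hline
\end{tabular}
\caption{Number of partial derivatives that suffice for accuracy $\epsilon$, as found by \citet{DL21}. Logarithms and the convexity and smoothness constants of $f$ are suppressed.}
\label{table:cost}
\end{table}

\subsection{Assumptions, and relation to the literature}
Our algorithms and our assumptions on $f$ are those of \citet{DL21}. The initial law and the SVRG epoch length are arbitrary. We reprove their six upper bounds. The counterexample for RCD-U-LMC that they quote from \citet{DL20} is a separate statement, which we do not revisit.

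The closest work on finite sums is that of \citet{CFMBJ18}, whose Lyapunov method Ding and Li adapt, and that of \citet{HHH21}. The latter treats several estimators at once for the underdamped dynamics. It controls the gradient error by two auxiliary sequences driven by the increments of the algorithm. It covers SVRG only with random epochs, and its remainder terms depend on the starting point, so it does not yield Theorem~\ref{thm:main}. More recently, \citet{LYZ25} used a discrete Poisson equation to study time averages for SVRG and SAGA with a different integrator.

Several of our tools are borrowed. Coupling with a stationary diffusion is standard~\citep{DM19,DK19}, and Ding and Li use it too. We also keep their plan of an iteration formula followed by a variance bound. The variables $(x,x+v)$ come from \citet{CCBJ18}. Writing both dynamics in one form, and combining contraction of the integrator with a local error at stationarity, is the approach of \citet{SZ21} for exact gradients; it descends from classical mean square analysis~\citep{MT04}. Contraction of the underdamped integrator is known~\citep{SZ21,LPW24,KGPD25}, and we include a short proof of the case we need.

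Decomposing a SAGA table by the last update time of each entry is also an existing device. See \citet{LPL17} in optimization, and \citet{Dubey16} and \citet{CFMBJ18} in sampling. Variance reduction is related to delays by \citet{CLX21} for SVRG Langevin dynamics, and by \citet{ZHM26}, with a Lyapunov function, for SAG and SAGA. Our final induction is a discrete form of the inequality of \citet{Hal66}. Similar inductions appear in \citet{FAJ14} for delayed gradient methods and in \citet{KS22} for SVRG Langevin dynamics. What we add is the use of the last update time against the stationary diffusion, where it gives an exact identity that is enough to close the error recursion.

\subsection{Organization}
Section~\ref{sec:ingredients} defines the algorithms, and Section~\ref{sec:notation} lists the assumptions and three classical facts. Section~\ref{sec:results} states the bounds and compares them with the original ones. All proofs are in Section~\ref{sec:proof}.

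\section{Essential ingredients}\label{sec:ingredients}
\subsection{Langevin dynamics and O/U-LMC}
Let $B_t$ be a standard Brownian motion in $\RR^d$. The overdamped and underdamped dynamics are
\begin{align}
\rd X_t&=-\nabla f(X_t)\rd t+\sqrt2\rd B_t\,,\tag{O}\\
\rd X_t&=V_t\rd t\,,\qquad \rd V_t=-2V_t\rd t-\gamma\nabla f(X_t)\rd t+\sqrt{4\gamma}\rd B_t\,.\tag{U}
\end{align}
The labels (O) and (U) mark the two cases throughout. In (U) we take $\gamma=1/L$, where $L$ is the Lipschitz constant of $\nabla f$. In (O) we put $\gamma=1$.

Fix a stepsize $h>0$. A step of the algorithm starts from $x^m$, or from $(x^m,v^m)$, and solves the equation exactly on $[mh,(m+1)h]$ with $\nabla f(X_t)$ replaced by a fixed vector $F^m$. In case (O) this reads $x^{m+1}=x^m-hF^m+\sqrt2(B_{(m+1)h}-B_{mh})$. In case (U) it is the Gaussian update of \citet{CCBJ18}.

\subsection{Random coordinates: RCD, SVRG and RCAD}
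Let $r^0,r^1,\dots$ be independent and uniform on $\{1,\dots,d\}$, and let $\mathbf e^i$ be the $i$-th unit vector. All three methods use
\[
F^m=g^m+d\left(\partial_{r^m}f(x^m)-g^m_{r^m}\right)\mathbf e^{r^m}\,,
\]
and differ in the stored vector $g^m$:
\begin{itemize}
\item RCD: $g^m=0$.
\item SVRG with epoch length $\tau\in\{1,2,\dots\}$: $g^m=\nabla f(x^{\tau\lfloor m/\tau\rfloor})$. In particular, $F^m=\nabla f(x^m)$ when $\tau$ divides $m$.
\item RCAD: $g^0=\nabla f(x^0)$, and $g^{m+1}$ is $g^m$ with entry $r^m$ overwritten by $\partial_{r^m}f(x^m)$. \emph{For RCAD we set $\tau=d$.}
\end{itemize}
Write $E^m=\nabla f(x^m)-F^m$. Averaging over the $d$ values of $r^m$ gives
\begin{equation}\label{eqn:E}
\EE_{r^m}E^m=0\,,\qquad \EE_{r^m}|E^m|^2=(d-1)\,|\nabla f(x^m)-g^m|^2\,.
\end{equation}

\section{Notations and classical results}\label{sec:notation}
\subsection{Assumptions and the Wasserstein distance}
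\begin{assum}\label{assum:convex}
$f$ is twice differentiable and $\mu I_d\preceq\nabla^2f\preceq LI_d$, with $\mu>0$.
\end{assum}
\begin{assum}\label{assum:hessian}
$\nabla^2f$ is $H$-Lipschitz in the operator norm.
\end{assum}
Assumption~\ref{assum:convex} is always in force. Assumption~\ref{assum:hessian} is made in case (O) only. We set
\[
\kappa=L/\mu\,,\qquad C_H=H^2/\mu^2+\kappa^3\mu/d\,.
\]
For a random vector $Y$ we write $\|Y\|=(\EE|Y|^2)^{1/2}$. The Wasserstein distance between two laws is the minimum of $\|Y-Y'\|$ over their couplings. In case (O), $W_m$ is the distance from the law of $x^m$ to $p$. In case (U), it is the distance from the law of $(x^m,v^m)$ to $p_2\propto\exp(-f(x)-|v|^2/(2\gamma))$. We assume $W_0<\infty$, since otherwise there is nothing to prove. All iterates are then square integrable.

\subsection{Classical facts}
First, $p$ is invariant for (O) and $p_2$ is invariant for (U); see \citet{Pav14}. Second, integration by parts gives
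\begin{equation}\label{eqn:grad}
\EE_p|\nabla f|^2=\EE_p\operatorname{tr}\nabla^2f\le Ld\,.
\end{equation}
Third, for $\alpha,\beta\ge0$,
\begin{equation}\label{eqn:step}
x\mapsto\alpha x-\beta\nabla f(x)\quad\text{is Lipschitz with constant}\quad\max\{\alpha-\beta\mu,\ \beta L-\alpha\}\,,
\end{equation}
because its Jacobian is symmetric and lies between $(\alpha-\beta L)I_d$ and $(\alpha-\beta\mu)I_d$.

\section{Convergence results}\label{sec:results}
\subsection{Convergence for RCD-O/U-LMC}
\begin{theorem}\label{thm:rcd}
For RCD, the following hold for all $m\ge0$.
\begin{itemize}
\item[\rm(O)] Under Assumptions~\ref{assum:convex}--\ref{assum:hessian}, if $h\le\frac1{4d\kappa^2\mu}$, then $W_m\le e^{-\mu hm/4}W_0+2d\sqrt{\kappa h+C_Hh^2}$.
\item[\rm(U)] Under Assumption~\ref{assum:convex}, if $h\le\frac1{12\kappa d}$, then $W_m\le3e^{-hm/(8\kappa)}W_0+6d\sqrt{h/\mu}$.
\end{itemize}
\end{theorem}
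The proof is in Section~\ref{sec:proofrcd}. Taking $h$ of order $\epsilon^2/d^2$ gives the first row of Table~\ref{table:cost}.

\subsection{Convergence for SVRG/RCAD-O/U-LMC}
\begin{theorem}\label{thm:main}
For SVRG with any epoch length $\tau$, and for RCAD with $\tau=d$, the following hold for all $m\ge0$.
\begin{itemize}
\item[\rm(O)] Under Assumptions~\ref{assum:convex}--\ref{assum:hessian}, if $h\le\min\left\{\frac1{18d\kappa^2\mu},\frac1{\mu\tau}\right\}$, then
\[
W_m\le e^{-\mu hm/4}W_0+2hd\sqrt{3\tau\kappa^2\mu+C_H}\,.
\]
\item[\rm(U)] Under Assumption~\ref{assum:convex}, if $h\le\min\left\{\frac1{36\kappa d},\frac{2\kappa}\tau\right\}$, then
\[
W_m\le3e^{-hm/(8\kappa)}W_0+5h\sqrt{\kappa d/\mu}+9h^{3/2}\tau d/\sqrt\mu\,.
\]
\end{itemize}
For RCAD, the second restriction on $h$ follows from the first in both cases.
\end{theorem}
The proof is in Section~\ref{sec:proofmain}. To read off the cost, let $\tau=d$ and $\epsilon\le1$. Then $m$ steps use at most $2m+d$ partial derivatives. Accuracy $\epsilon$ is reached after $\widetilde O(1/h)$ steps, with $h$ of order $\epsilon/d^{3/2}$ in case (O) and $\min\{\epsilon/d^{1/2},\epsilon^{2/3}/d^{4/3}\}$ in case (U). This gives the other rows of Table~\ref{table:cost}.

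\begin{remark}
Table~\ref{table:original} lists the original statements with their constants. Each condition there implies ours, and each bound is at least as large as ours. For RCD-O-LMC, use $C_Hh^2<2\kappa h$. For SVRG-O-LMC, use $\sqrt{3\tau\kappa^2\mu+C_H}\le\sqrt\tau\,(\kappa\sqrt{3\mu}+\sqrt{C_H})$. The other rows compare term by term.
\end{remark}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|}
\hline
Algorithm&Condition&Bound on $W_m$\\\hline
RCD-O&$h<\min\{\frac1{9d\kappa^2\mu},\frac{2\kappa}{C_H}\}$&$e^{-\mu hm/4}W_0+6d\sqrt{\kappa h}$\\\hline
RCD-U&$h<\frac1{880\kappa d}$&$4e^{-hm/(8\kappa)}W_0+100d\sqrt{\kappa h/\mu}$\\\hline
SVRG-O&$h<\min\{\frac1{400d\kappa^2\mu},\frac1{10\tau\max\{\mu,1\}}\}$&$e^{-\mu hm/32}W_0+30h^{3/2}\tau d\kappa^{3/2}\mu$\\
&&$\quad+\,hd\sqrt\tau\,\big(50\kappa\sqrt\mu+5\sqrt{C_H+H^2/\mu^2}\big)$\\\hline
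RCAD-O&$h<\frac1{3(1+9d)\kappa^2\mu}$&$\sqrt2e^{-\mu hm/4}W_0+2hd\sqrt{77d\kappa^2\mu+C_H}$\\\hline
SVRG-U&$h\le\min\{\frac1{1648\kappa d},\frac1{40\tau}\}$&$4e^{-hm/(32\kappa)}W_0+200h\sqrt{\kappa d/\mu}+240h^{3/2}\tau d/\sqrt\mu$\\\hline
RCAD-U&$h\le\frac1{1648\kappa d}$&$4\sqrt2e^{-hm/(8\kappa)}W_0+200h\sqrt{\kappa d/\mu}+200h^{3/2}d^2/\sqrt\mu$\\\hline
\end{tabular}
\caption{The bounds of \citet[Sections 4.2 and 5.2]{DL21}.}
\label{table:original}
\end{table}

\section{Proof of convergence results for O/U-LMC}\label{sec:proof}
We compare the algorithm with a stationary diffusion driven by the same Brownian motion. Set
\[
\text{(O)}\quad\lambda=\frac{\mu h}2\,,\quad b=4h^2d^2C_H\,;\qquad\qquad
\text{(U)}\quad\lambda=\frac h{4\kappa}\,,\quad b=\frac{8h^2\kappa d}\mu\,.
\]
The integrator contracts squared distances by the factor $1-3\lambda$. We spend one $\lambda$ on the discretization error and one on the gradient error. The third is the rate of convergence.

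\subsection{Iteration formula}
Let $z=x$ in case (O), and $z=(x,w)$ with $w=x+v$ in case (U). Both dynamics become
\[
\rd Z_t=QZ_t\rd t-\gamma J\nabla f(X_t)\rd t+\sigma J\rd B_t\,.
\]
In case (O), $Q=0$, $J=I_d$ and $\sigma=\sqrt2$. In case (U), $\sigma=\sqrt{4\gamma}$ and, in $d\times d$ blocks,
\[
Q=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\quad J=\begin{pmatrix}0\\1\end{pmatrix},\quad
e^{tQ}=\begin{pmatrix}1-\eta_t&\eta_t\\\eta_t&1-\eta_t\end{pmatrix},\quad\eta_t=\frac{1-e^{-2t}}2\,.
\]
In both cases $e^{tQ}J$ has operator norm at most $1$.

Start the diffusion from its invariant law, optimally coupled with $x^0$ or $(x^0,v^0)$. Take the initial pair, the Brownian motion and the sequence $(r^m)$ to be independent. Let $z^m$ be the $m$-th iterate in the variable $z$, and put
\[
u_m=\|z^m-Z_{mh}\|^2\,.
\]
Since $|x|^2+|y\pm x|^2\le3(|x|^2+|y|^2)$, we have
\begin{equation}\label{eqn:convert}
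\text{(O)}\quad u_0=W_0^2\,,\quad W_m^2\le u_m\,;\qquad\qquad\text{(U)}\quad u_0\le3W_0^2\,,\quad W_m^2\le3u_m\,.
\end{equation}

A step with the exact gradient and no noise is the map
\[
\Psi(z)=e^{hQ}z-K\nabla f(x)\,,\qquad K=\gamma\int_0^he^{sQ}J\rd s\,.
\]
Apply variation of constants to the algorithm and to the diffusion, and subtract. The Brownian terms cancel, leaving
\begin{equation}\label{eqn:split}
z^{m+1}-Z_{(m+1)h}=D^m+R^m+KE^m\,,
\end{equation}
where
\[
D^m=\Psi(z^m)-\Psi(Z_{mh})\,,\qquad R^m=\gamma\int_0^he^{(h-s)Q}J\left[\nabla f(X_{mh+s})-\nabla f(X_{mh})\right]\rd s\,.
\]
The next two lemmas control $D^m$ and $R^m$.

\begin{lemma}\label{lem:contract}
Let $h\le\frac1{2L}$ in case {\rm(O)} and $h\le\frac1{12}$ in case {\rm(U)}. Then $|\Psi(z)-\Psi(z')|^2\le(1-3\lambda)|z-z'|^2$.
\end{lemma}
\begin{proof}
In case (O), \eqref{eqn:step} gives the factor $(1-\mu h)^2\le1-\frac32\mu h$. In case (U), write $\eta=\eta_h\in[h-h^2,h]$. Then
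\[
\Psi(x,w)=\left(\left[(1-\eta)x-\tfrac{h-\eta}{2L}\nabla f(x)\right]+\eta w\,,\ \ \left[\eta x-\tfrac{h+\eta}{2L}\nabla f(x)\right]+(1-\eta)w\right).
\]
By \eqref{eqn:step}, the first bracket is $(1-\eta)$-Lipschitz. The second is Lipschitz with constant $\max\{\eta-\frac{h+\eta}{2\kappa},\frac{h-\eta}2\}\le\eta-\delta$, where $\delta=(2\eta-h)/\kappa\in[0,\eta]$. With $s=|x-x'|$ and $t=|w-w'|$, expanding and using $2st\le s^2+t^2$ gives
\begin{align*}
|\Psi(z)-\Psi(z')|^2&\le\big((1-\eta)s+\eta t\big)^2+\big((\eta-\delta)s+(1-\eta)t\big)^2\\
&\le\big((1-\eta)^2+\eta^2+(1-\eta)(2\eta-\delta)\big)(s^2+t^2)=\big(1-(1-\eta)\delta\big)|z-z'|^2\,.
\end{align*}
Finally, $(1-\eta)\delta\ge(1-h)(1-2h)h/\kappa\ge3h/(4\kappa)$.
\end{proof}

\begin{lemma}\label{lem:increment}
For $s,t\ge0$, $\|X_{s+t}-X_s\|^2$ is at most $2td$ in case {\rm(O)} and $t^2d/L$ in case {\rm(U)}.
\end{lemma}
\begin{proof}
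Both bounds are classical. By stationarity we may take $s=0$. In case (U), integrate $\|V_t\|=\sqrt{d/L}$. In case (O), It\^o's formula gives
\[
\|X_t-X_0\|^2=2td-2\int_0^t\EE\langle X_s-X_0,\nabla f(X_s)\rangle\rd s\,.
\]
By convexity the integrand is at least $\EE f(X_s)-\EE f(X_0)=0$.
\end{proof}

\begin{theorem}\label{thm:iteration}
For $h$ as in Lemma~\ref{lem:contract} and all $m\ge0$,
\begin{equation}\label{eqn:iteration}
u_{m+1}\le(1-2\lambda)u_m+\gamma^2h^2\|E^m\|^2+\lambda b\,.
\end{equation}
\end{theorem}
\begin{proof}
The index $r^m$ is independent of $(D^m,R^m,x^m,g^m)$. By \eqref{eqn:E}, the last term of \eqref{eqn:split} is therefore orthogonal in $L^2$ to the other two. Its norm is at most $\gamma h\|E^m\|$.

Let $\EE_m$ denote conditioning on the initial pair, $(B_t)_{t\le mh}$ and $r^0,\dots,r^{m-1}$. These determine $D^m$, so
\begin{equation}\label{eqn:young}
2\EE\langle D^m,R^m\rangle=2\EE\langle D^m,\EE_mR^m\rangle\le\lambda\|D^m\|^2+\|\EE_mR^m\|^2/\lambda\,.
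\end{equation}
Lemma~\ref{lem:contract} gives $(1+\lambda)\|D^m\|^2\le(1-2\lambda)u_m$. It remains to check that
\begin{equation}\label{eqn:local}
\|R^m\|^2/\lambda\le b/2\qquad\text{and}\qquad\|\EE_mR^m\|^2/\lambda^2\le b/2\,.
\end{equation}
We start from $\|R^m\|\le\gamma L\int_0^h\|X_{mh+s}-X_{mh}\|\rd s$ and Lemma~\ref{lem:increment}.

In case (U) they give $\|R^m\|^2\le h^4d/(4L)=\lambda^2b/2$, which implies both parts of \eqref{eqn:local}.

In case (O) they give $\|R^m\|^2\le L^2dh^3$, so $\|R^m\|^2/\lambda\le2h^2\kappa^2\mu d\le b/2$. For the second part, let $Y_s=X_{mh}+\sqrt2(B_{mh+s}-B_{mh})$. By \eqref{eqn:grad}, $\|X_{mh+s}-Y_s\|\le s\sqrt{Ld}$. In the Taylor expansion of $\nabla f(Y_s)$ about $X_{mh}$, the linear term has conditional mean zero, so
\[
\left|\EE_m\nabla f(Y_s)-\nabla f(X_{mh})\right|\le\tfrac H2\,\EE_m|Y_s-X_{mh}|^2=sHd\,.
\]
Hence $\|\EE_mR^m\|\le\frac{h^2}2(L\sqrt{Ld}+Hd)$, and $\|\EE_mR^m\|^2\le\frac{h^4}2(L^3d+H^2d^2)=\lambda^2b/2$.
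\end{proof}

\begin{remark}
This argument also gives the two general iteration formulas of \citet[Sections 7.1 and 8.1]{DL21}, since it uses only that $E^m$ has mean zero over $r^m$. The underdamped one is weaker than \eqref{eqn:iteration} term by term. For the overdamped one, put any $a>0$ in place of $\lambda$ in \eqref{eqn:young}, and use $\|D^m\|^2\le(1-2\mu h+L^2h^2)u_m$, which holds for every $h$. Our two bounds on $R^m$ take the place of Lemma 6 of \citet{DK19}, which is quoted there.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rcd}}\label{sec:proofrcd}
\begin{proof}
With $g^m=0$, \eqref{eqn:E} and \eqref{eqn:grad} give $\|E^m\|^2\le2dL^2u_m+2d^2L$. The conditions on $h$ imply those of Lemma~\ref{lem:contract}, and also $2d\gamma^2L^2h^2\le\lambda$. So \eqref{eqn:iteration} gives $u_{m+1}\le(1-\lambda)u_m+\lambda c$ with $c=b+2d^2L\gamma^2h^2/\lambda$, and hence $u_m\le e^{-\lambda m}u_0+c$. In case (O), $c=4d^2(C_Hh^2+\kappa h)$. In case (U), $c=8h^2\kappa d/\mu+8d^2h/\mu\le9d^2h/\mu$. Now apply \eqref{eqn:convert}.
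\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
In both cases the conditions on $h$ imply those of Lemma~\ref{lem:contract}, and they say exactly that
\begin{equation}\label{eqn:conditions}
\theta:=3d\gamma^2L^2h^2\le\lambda/3\,,\qquad\lambda\tau\le1/2\,.
\end{equation}

We define a delay $\ell_m\in\{0,\dots,m\}$ for each method. For SVRG it is the constant $m\bmod\tau$. For RCAD it is $\min\{N,m\}$, where $N$ is geometric on $\{1,2,\dots\}$ with mean $d$. For both methods,
\begin{equation}\label{eqn:moments}
\EE\ell_m\le\tau\,,\qquad\EE\ell_m^2\le2\tau^2\,,\qquad\EE(1-\lambda)^{-\ell_m}\le\frac1{1-\lambda\tau}\le2\,.
\end{equation}
For SVRG this follows from $\ell_m\le\tau$ and $(1-\lambda)^\tau\ge1-\lambda\tau$. For RCAD it follows from $\EE N^2=2d^2-d$ and $\EE(1-\lambda)^{-N}=1/(1-\lambda d)$. Write $\pi^m_j=\PP(\ell_m=j)$.

\begin{lemma}\label{lem:delay}
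For SVRG and RCAD, and all $m\ge0$,
\[
\|g^m-\nabla f(X_{mh})\|^2=\sum_{j=0}^m\pi^m_j\,\|\nabla f(x^{m-j})-\nabla f(X_{mh})\|^2\,.
\]
\end{lemma}
\begin{proof}
For SVRG this is the definition of $g^m$. For RCAD, fix $i$. Then $g^m_i=\partial_if(x^{k_i})$, where $k_i$ is the last $k<m$ with $r^k=i$, or $0$ if there is none. The event $\{k_i=m-j\}$ has probability $\pi^m_j$, whatever $i$ is, and it is determined by $r^{m-j},\dots,r^{m-1}$. The pair $(x^{m-j},X_{mh})$ is determined by the initial pair, the Brownian motion and $r^0,\dots,r^{m-j-1}$. The event and the pair are therefore independent, and
\[
\EE|g^m_i-\partial_if(X_{mh})|^2=\sum_{j=0}^m\pi^m_j\,\EE|\partial_if(x^{m-j})-\partial_if(X_{mh})|^2\,.
\]
Sum over $i$.
\end{proof}

The choice of $X_{mh}$ as the point of comparison matters here. The iterate $x^m$ depends on $r^{m-j},\dots,r^{m-1}$, so with $x^m$ in its place the independence would be lost.

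\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use \eqref{eqn:E}, the inequality $|y+y'|^2\le3|y|^2+\frac32|y'|^2$, and then Lemma~\ref{lem:delay}:
\begin{align*}
\|E^m\|^2&\le3d\,\|\nabla f(x^m)-\nabla f(X_{mh})\|^2+\tfrac32d\,\|g^m-\nabla f(X_{mh})\|^2\\
&\le3dL^2\Big(u_m+\tfrac12\sum_j\pi^m_j\|x^{m-j}-X_{mh}\|^2\Big)\\
&\le3dL^2\Big(u_m+\sum_j\pi^m_ju_{m-j}+\sum_j\pi^m_j\|X_{(m-j)h}-X_{mh}\|^2\Big)\,.
\end{align*}
By Lemma~\ref{lem:increment} and \eqref{eqn:moments}, the last sum is at most $S$, where $S=2h\tau d$ in case (O) and $S=2h^2\tau^2d/L$ in case (U). Substituting in \eqref{eqn:iteration} gives
\begin{equation}\label{eqn:recursion}
u_{m+1}\le(1-2\lambda+\theta)u_m+\theta\sum_j\pi^m_ju_{m-j}+\lambda c\,,\qquad c=b+\theta S/\lambda\,.
\end{equation}

We claim that $u_m\le U_m:=(1-\lambda)^mu_0+c$. This holds for $m=0$; suppose that it holds up to $m$. Since $U_{m-j}\le(1-\lambda)^{-j}U_m$, the sum in \eqref{eqn:recursion} is at most $2U_m$ by \eqref{eqn:moments}. Hence, by \eqref{eqn:conditions},
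\[
u_{m+1}\le(1-2\lambda+3\theta)U_m+\lambda c\le(1-\lambda)U_m+\lambda c=U_{m+1}\,.
\]
This proves the claim. Thus $u_m\le e^{-\lambda m}u_0+c$, where
\[
\text{(O)}\quad c=4h^2d^2\left(C_H+3\tau\kappa^2\mu\right);\qquad\qquad
\text{(U)}\quad c=\frac{8h^2\kappa d+24h^3\tau^2d^2}\mu\,.
\]
Apply \eqref{eqn:convert} and take square roots, using $\sqrt{24}<5$ and $\sqrt{72}<9$ in case (U).
\end{proof}

\end{document}
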